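# Sharp Convergence Guarantees for Value-Guided RRT\* with State Occupancy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search planners such as RRT\* are often guided by a learned model, with a share of uniform samples kept to preserve convergence to the optimal cost. We determine exactly when this safeguard works. We derive the sampler from state occupancy regularization with coefficient $\lambda_n$, and let $r_n$ be the connection radius in dimension $d$. For every norm cost, including Euclidean length, the search converges under arbitrary learned values if and only if $\sum_n\lambda_nr_n^{d+1}=\infty$. The standard radius $\gamma(\log n/n)^{1/d}$ violates this condition. For costs such as $\ell_1$ and $\ell_\infty$ length, the search can fail even with purely uniform samples in a convex domain. This disproves the asymptotic optimality theorem of Karaman and Frazzoli in its stated generality, and shows that the exponent $1/(d+1)$ of Solovey et al. is sharp for these costs. Suitably chosen values restore convergence at the standard radius.

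## 1. Introduction

Model-based reinforcement learning and sampling-based motion planning both grow search trees, and both use learned values to decide where to grow them. Learned values can be wrong, so a basic theoretical question is how much exploration guarantees convergence whatever the learner predicts.

For RRT\*, this question has been open even without a learner. Karaman and Frazzoli (2011) stated that a connection radius of order $(\log n/n)^{1/d}$ suffices. Solovey et al. (2020) found a gap in the proof and established convergence at the larger radius $(\log n/n)^{1/(d+1)}$. They left open whether the original exponent works. The issue carries over to learned planners that rely on the original guarantee.

We model the learned sampler with a rule of Schramm and Boularias (2024). They showed that uniform Voronoi exploration and value-guided search solve one objective, in which the state occupancy measure is regularized. Its solution samples every region at a rate proportional to at least $\lambda_n$, and they used this to bound the time needed to *reach* a region. We measure how fast an *improvement in cost* travels through a tree that is being rewired.

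This paper makes four contributions. **(1)** We prove convergence under arbitrary learned values when $\sum_n\lambda_nr_n^{d+1}=\infty$, with a non-asymptotic bound. For uniform sampling, this removes the logarithm and the problem-dependent constant from the radius of Solovey et al. **(2)** We prove that this condition is necessary for every norm cost. **(3)** For norms whose unit ball has a facet, we prove that $\sum_nr_n^{d+1}=\infty$ is necessary even under uniform sampling, for all radii of at least the standard order. To our knowledge, this is the first counterexample to the convergence of RRT\* at its standard radius. **(4)** We give values under which the same tree update converges whenever $nr_n^d\to\infty$.

We do not settle necessity when the sampler is exactly uniform and the cost is also exactly Euclidean. Section 6 describes this remaining case.

## 2. Definitions

Let $d\ge2$, and write $|x|$ for the Euclidean norm. A *problem* consists of a bounded open free space $X\subset\mathbb R^d$, a start $x_0\in X$, an open goal $G\subset X$, and a cost norm $\|\cdot\|$. The cost of a polygonal path is the sum of the norms of its segments. Let $c^*$ be the infimum of the costs of polygonal paths in $X$ from $x_0$ to $G$, and assume $0<c^*<\infty$. Let $\mu$ be the uniform probability measure on $X$, and let $\kappa=\max_{x\ne0}\|x\|/|x|$. Distances are Euclidean unless stated otherwise.

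**Samplers:** At iteration $n$, a sample is drawn from a density $\psi_n$ with respect to $\mu$. The density may depend on the whole history. Uniform sampling is $\psi_n\equiv1$.

**Node expansion:** The tree $T$ starts as $\{x_0\}$. For a vertex $v$, let $c(v)$ be the cost of its current tree path. Lowering the cost of a vertex therefore lowers the costs of all its descendants at once. The step size $\eta>0$ is fixed.

> **Algorithm 1: One iteration of RRT\*** (Karaman and Frazzoli, 2011)
>
> 1. Draw a sample, and let $y$ be its nearest vertex. Let $z$ be the point closest to the sample within distance $\eta$ of $y$. If the segment $yz$ leaves $X$, end the iteration.
> 2. Call a vertex $u$ a *neighbor* if $|u-z|\le r_{|T|}$ and the segment $uz$ lies in $X$.
> 3. Add $z$ to $T$. Its parent minimizes $c(u)+\|z-u\|$ among $y$ and the neighbors.
> 4. For each neighbor $u$, if $c(z)+\|u-z\|<c(u)$, *rewire* $u$ by making $z$ its parent.

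**Radii:** Throughout, $r_n$ is positive and nonincreasing, with

$$r_n\to0\qquad\text{and}\qquad nr_n^d\to\infty.$$

The *standard radius* is $\min\{\gamma(\log n/n)^{1/d},\eta\}$. It is monotone only from $n=3$, but our counterexamples do not depend on finitely many initial terms.

**Convergence:** Let $c_n$ be the least cost of a vertex in $G$ after $n$ iterations, or $\infty$ if there is none. This sequence is nonincreasing and at least $c^*$. The search *converges* if $c_n\to c^*$ almost surely.

## 3. Background

Our results draw on four lines of work.

### 3.1 Asymptotically Optimal Planning

RRT expands a vertex with probability equal to the volume of its Voronoi region (LaValle, 1998). RRT\* adds parent selection and rewiring. Theorem 38 of Karaman and Frazzoli (2011) asserts convergence at the standard radius whenever $\gamma>C_d\operatorname{vol}(X)^{1/d}$, for an explicit constant $C_d$. It is stated for monotone path costs bounded by a multiple of Euclidean length, provided that some optimal path satisfies clearance and continuity conditions. Norm costs belong to this class.

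Solovey et al. (2020) observed that the proof needs samples to arrive in the correct order along a path. For Euclidean length, they proved convergence with $r_n=\gamma(\log n/n)^{1/(d+1)}$, where $\gamma$ exceeds a threshold depending on $c^*$ and the free volume. They gave no matching lower bound.

### 3.2 Propagation of Cost Information

RRT# (Arslan and Tsiotras, 2013) and FMT\* (Janson et al., 2015) propagate costs across the whole neighborhood graph, and achieve the exponent $1/d$. Solovey and Kleinbort (2020) study the critical radius for graph-based planners.

The closest precursor of our lower bounds is due to Otte and Frazzoli (2016). They show that RRT\* needs time $\Omega(n(n/\log n)^{1/d})$ to inform a graph of size $n$ about a decrease in cost. We show that the information may never arrive, even when descendants are updated instantly.

### 3.3 Learned Samplers

Learned models have been used to propose states (Ichter et al., 2018) and to select tree nodes (Chen et al., 2020). A common safeguard is to keep a fixed share of uniform samples and appeal to the guarantee of the underlying planner. Neural RRT\* does this with RRT\* (Wang et al., 2020).

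### 3.4 State Occupancy Regularization

Grill et al. (2020) interpret Monte Carlo tree search as regularized policy optimization. Schramm and Boularias (2024) regularize the distribution of expansions over the state space. With the reverse KL divergence and a partition density estimator, they obtain a closed-form rule that weights each cell by its volume and its inverse value gap. They sum the resulting sampling rates along a chain of balls to obtain an exploration bound. Their algorithm, Volume-MCTS, does not rewire, and they do not study connection radii.

## 4. Guided RRT\* as Regularized Policy Optimization

### 4.1 Connection to Volume-MCTS

At iteration $n$, a learner supplies a finite partition of $X$ into cells $Q$ of positive volume, and values $V_n(Q)\in[0,1]$. Both may depend on the history. We call any such procedure a *value rule*. Given a deterministic coefficient $\lambda_n\in(0,1/2]$, we choose cell probabilities $p$ to maximize

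$$\sum_Qp(Q)V_n(Q)-\lambda_n\sum_Q\mu(Q)\ln\frac{\mu(Q)}{p(Q)}.$$

We then draw a cell from $p$ and sample uniformly within it. We call Algorithm 1 with this sampler *guided RRT\**. The formula and lower bound below are due to Schramm and Boularias (2024).

**Proposition 1.** *The density on $Q$ is $\lambda_n/(\alpha-V_n(Q))$, for a normalizing constant $\alpha>\max V_n$. It is at least $\lambda_n/2$ everywhere. If $V_n$ is the indicator of one cell, then the density is at most $\lambda_n$ outside that cell, and the cell has probability at least $1/2$.*

**Proof**: The objective is strictly concave and tends to $-\infty$ at the boundary of the simplex. Equating its partial derivatives gives the formula. Normalization gives $1\le\lambda_n/(\alpha-\max V_n)$, so $\alpha\le1+\lambda_n\le2$. For an indicator, $\alpha>1$, so the density outside the cell is $\lambda_n/\alpha\le\lambda_n\le1/2$. ∎

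Constant values give uniform sampling. Our proofs use only the bounds in Proposition 1. Theorems 1 and 3 therefore also hold for mixtures $\psi_n=(1-\lambda_n)q_n+\lambda_n$, where the learner supplies a density $q_n$.

### 4.2 Connection to Policy Iteration

The parent pointers form a policy for returning to $x_0$, and $c$ is its exact cost function. Rewiring is a local policy improvement.

A given neighborhood is guaranteed samples at a rate of order $\lambda_nr_n^d$, and each sample can carry an improvement a distance of order $r_n$. This suggests that improvements travel a total distance of order $\sum_n\lambda_nr_n^{d+1}$.

The obstacle to a lower bound is exact policy evaluation. One rewiring changes a whole subtree, which may extend far beyond $r_n$. Our counterexamples keep these subtrees pointing away from the region that needs the improvement.

## 5. Guarantees

### 5.1 Arbitrary Learned Values

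**Theorem 1.** *Fix any cost norm, step size $\eta$, radii $r_n$, and coefficients $\lambda_n$.*

*(a) If $\sum_n\lambda_nr_n^{d+1}=\infty$, then guided RRT\* converges on every problem, for every value rule.*

*(b) If $\sum_n\lambda_nr_n^{d+1}<\infty$, then there are a problem with convex free space and a value rule for which*

$$\Pr(c_n>4c^*\text{ for all }n)>0.$$

**Proof**: Part (a) follows from Proposition 2 below. For part (b), the first edge overshoots the goal and ends at a vertex $w$. The goal is then reached backwards from $w$. The value rule keeps the paths out of $w$ almost straight, so rewiring a vertex captures almost nothing closer to $w$. The cheaper branch must advance through local steps, and their total reach is too small. Details are in Appendices B.2–B.4.

For the finite-time bound, let $\sigma$ be a polygonal path in $X$ from $x_0$ to $G$, with Euclidean length $L$. Choose $\delta>0$ so that its closed $\delta$-neighborhood lies in $X$ and the closed $\delta$-ball around its endpoint lies in $G$. Let $\zeta_d$ be the volume of the Euclidean unit ball.

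**Proposition 2.** *Let $0<\theta\le\min\{1,\delta/(4L)\}$, and let $m$ satisfy $r_m\le\min\{\eta,\delta/2,L\}$. For every value rule and every $n\ge m$,*

$$\Pr\big(c_n>\operatorname{cost}(\sigma)+2\kappa\theta L\big)\le
\exp\left\{\frac2{r_m}\left(L-\frac{\zeta_d\theta^d}{2^{d+3}\operatorname{vol}(X)}\sum_{i=m}^n\lambda_ir_i^{d+1}\right)\right\}.$$

**Proof**: As in Solovey et al. (2020) and Schramm and Boularias (2024), we follow a chain of balls in time order. We place each ball relative to the last vertex reached, resize it at every iteration, and measure progress by distance. Details are in Appendix B.2.

### 5.2 Uniform Sampling

Say that a norm *has a facet* if its unit sphere contains a nonempty relatively open subset of a hyperplane. Examples are $\ell_1$, which measures total joint motion, and $\ell_\infty$, which measures travel time under joint speed limits. Another is $\max\{|x|,(1+\epsilon)|x_1|\}$, which is arbitrarily close to Euclidean length. For these costs, failure needs no learner.

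**Theorem 2.** *Fix a cost norm with a facet, a step size $\eta$, and constants $\gamma>0$ and $M\ge1$. Suppose $r_n\ge\gamma(\log n/n)^{1/d}$ for all large $n$, and $\sum_nr_n^{d+1}<\infty$. Then there is a problem, whose free space is a parallelepiped, such that every sampler with $1/M\le\psi_n\le M$ satisfies*

$$\Pr(c_n>4c^*\text{ for all }n)>0.$$

*The parallelepiped can be taken arbitrarily small.*

**Proof**: A facet gives an open cone of directions in which every path is a shortest path. Random samples therefore keep the paths out of $w$ exactly optimal in the relevant region. They take over the role of the value rule in Theorem 1(b). Details are in Appendix B.5.

**Corollary 1.** *Suppose $r_n=\Omega((\log n/n)^{1/d})$. RRT\* with uniform sampling converges on all problems with norm costs if and only if $\sum_nr_n^{d+1}=\infty$.*

This combines Theorem 1(a), with constant values and $\lambda_n=1/2$, and Theorem 2.

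In the counterexample, the cost $c^*$ is attained by a straight segment to $\overline G$ with positive clearance. Taking the domain small ensures $\gamma>C_d\operatorname{vol}(X)^{1/d}$. The hypotheses of Theorem 38 of Karaman and Frazzoli thus hold, while its conclusion fails.

### 5.3 Values That Restore the Standard Radius

By Theorem 2, densities bounded above and below by fixed constants cannot repair the standard radius in general. The regularized sampler has no such upper bound, so it can concentrate where an improvement is waiting. Appendix A defines a *sweep rule* that does this in the order of Dijkstra's algorithm, as FMT\* does.

**Theorem 3.** *With the sweep rule, guided RRT\* converges on every problem, for all radii allowed in Section 2 and all coefficients $\lambda_n\in(0,1/2]$.*

**Proof**: Details are in Appendix B.6.

## 6. Examples and Limitations

Table 1 applies the theorems to common schedules. "Fails" means that convergence fails on some problem, for some value rule where one is involved.

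| Sampler | Radius | Cost | Outcome |
|---|---|---|---|
| Uniform | Standard | $\ell_1$ or $\ell_\infty$ | Fails |
| Uniform | $n^{-a}$, $\frac1{d+1}<a<\frac1d$ | $\ell_1$ or $\ell_\infty$ | Fails |
| Uniform | $\gamma(n\log(n+1))^{-1/(d+1)}$, any $\gamma>0$ | Any norm | Converges |
| Arbitrary values, constant $\lambda_n$ | Standard | Any norm | Fails |
| Arbitrary values, $\lambda_n=\frac1{2\sqrt n}$ | $n^{-a}$, $0<a<\frac1d$ | Any norm | Converges iff $a\le\frac1{2d+2}$ |
| Sweep rule | Standard | Any norm | Converges |

*Table 1. The schedule $\lambda_n\propto n^{-1/2}$ is the one used by Volume-MCTS.*

The lower bounds have three limitations. First, the failure probabilities that we prove are positive but very small. Second, on a fixed domain, Theorem 2 needs $\gamma$ to be sufficiently large, so it does not cover constants just above the Karaman–Frazzoli threshold.

Third, uniform sampling with Euclidean length, the setting of Solovey et al., remains open when $\sum_nr_n^{d+1}<\infty$. Theorem 1(b) shows that no proof using only a lower bound on the sampling density can establish convergence there.

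## 7. Conclusion

State occupancy regularization guarantees a minimum rate of exploration under any learned values. In a rewired search tree, that rate determines how far improvements are guaranteed to travel. Convergence under all values holds exactly when this distance, $\sum_n\lambda_nr_n^{d+1}$, is infinite. The standard RRT\* radius makes it finite, and for $\ell_1$ and $\ell_\infty$ costs this causes failure even without learning. Convergence can be recovered by enlarging the radius or by using the values to order the samples.

## A. Algorithm Details

Epoch $k$ of the sweep rule consists of the iterations $2^k<n\le2^{k+1}$. Tile $\mathbb R^d$ by half-open cubes of side $B2^{-k/d}$. Since $X$ is bounded, we can fix $B$ so that at most $2^{k-2}$ cubes meet $X$ for all large $k$. The cells are the nonempty intersections of these cubes with $X$. They have positive volume because $X$ is open.

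Let $x_Q$ be the center of the cube of $Q$, and let $\rho=r_{2^{k+1}}/4$. Define

$$\operatorname{key}(Q)=\min\{c(v)+\|x_Q-v\|:\ v\in T,\ |x_Q-v|\le2\rho\},$$

where the minimum of an empty set is $\infty$.

> **Algorithm 2: The sweep rule in one epoch**
>
> 1. Declare every cell pending.
> 2. At each iteration, select a pending cell of least current key, and let $V_n$ be its indicator. If no cell is pending, let $V_n\equiv0$.
> 3. Run Algorithm 1. If the sample fell in the selected cell, declare that cell finished.

## B. Proofs

### B.1 Background review

We use two standard inequalities. Ville's inequality says that a nonnegative supermartingale starting at $Z_0>0$ ever reaches $Z_0/\epsilon$ with probability at most $\epsilon$. Hoeffding's inequality gives $\Pr(\operatorname{Bin}(n,1/2)\le n/2-t)\le e^{-2t^2/n}$.

We also use three immediate properties of Algorithm 1.

**(F1)** The cost of a vertex never increases.

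**(F2)** Let $z$ be the sample at iteration $n$, and let $v$ be a vertex with $|z-v|\le\min\{r_n,\eta\}$. Suppose the closed ball of radius $|z-v|$ about $z$ lies in $X$. Then $z$ is added, with cost at most $c(v)+\|z-v\|$. Indeed, the nearest vertex lies in this ball, and $r_{|T|}\ge r_n$.

**(F3)** Suppose $X$ is convex with diameter at most $\eta$. Then every sample is added, and iteration $n$ uses radius $r_n$. If two vertices $u,v$ are within the radius in force when the later one is added, then $c(v)\le c(u)+\|v-u\|$ at the end of that iteration.

### B.2 Sufficiency: Proposition 2 and Theorem 1(a)

Parametrize $\sigma$ by Euclidean arc length, and set $\sigma(t)=\sigma(L)$ for $t>L$. Put $\rho_i=r_i/2$. From iteration $m$ onwards, we track a progress $t$ and a vertex $v$, initially $0$ and $x_0$.

While $t<L$, call iteration $i$ a *hit* if its sample $z$ lies within $\theta\rho_i$ of

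$$v+\sigma(t+\rho_i)-\sigma(t).$$

On a hit, replace $(t,v)$ by $(t+\rho_i,z)$. We always have $t\le2L$. We claim that $v$ is always a vertex, with

$$|v-\sigma(t)|\le\theta t,\qquad c(v)\le\operatorname{cost}(\sigma|_{[0,t]})+\kappa\theta t.\tag{1}$$

Suppose (1) holds, and let $z$ be any point of the target ball. Then

$$|z-\sigma(t+\rho_i)|\le\theta(t+\rho_i)\le\delta/2,\qquad |z-v|\le(1+\theta)\rho_i\le r_i\le\min\{\eta,\delta/2\}.$$

So the target ball lies in $X$, and (F2) applies on a hit. Since $\|z-v\|\le\|\sigma(t+\rho_i)-\sigma(t)\|+\kappa\theta\rho_i$, (1) is preserved. Once $t\ge L$, the vertex $v$ lies in $G$ and has cost at most $\operatorname{cost}(\sigma)+2\kappa\theta L$.

By Proposition 1, while $t<L$ the conditional probability of a hit is at least

$$\pi_i=\frac{\lambda_i\zeta_d(\theta\rho_i)^d}{2\operatorname{vol}(X)}.$$

Let $t_n$ be the progress after iteration $n$. We have $\rho_i\le\rho_m$, and $1-e^{-x}\ge x/2$ on $[0,1]$. Hence

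$$\mathbf 1\{t_n<L\}\exp\left(-\frac{t_n}{\rho_m}+\frac1{2\rho_m}\sum_{i=m}^n\pi_i\rho_i\right)$$

is a supermartingale starting at $1$. Taking expectations gives

$$\Pr(t_n<L)\le\exp\left(\frac{L-\frac12\sum_{i=m}^n\pi_i\rho_i}{\rho_m}\right),$$

which is Proposition 2.

If the series diverges, this bound tends to zero. Therefore $\lim_nc_n\le\operatorname{cost}(\sigma)+2\kappa\theta L$ almost surely. Apply this to a sequence of pairs $(\sigma,\theta)$ for which the right side tends to $c^*$. This proves Theorem 1(a). ∎

### B.3 Improvements travel a bounded distance

Both counterexamples use the following setup. Multiplying the cost norm by a positive constant changes neither the algorithm nor any ratio of costs, so we may rescale it freely.

**The problem.** Let $X$ be convex with diameter at most $\eta$. Suppose it contains $x_0=0$, and its closure contains a point $w^*$ with $\|w^*\|=1$. Set

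$$G=\{x\in X:\|x-0.35w^*\|<0.01\}.$$

Then $c^*=0.34$. Suppose that the first sample $w$ satisfies $\|w-w^*\|\le0.01$. Its parent is the root, so its cost is the least possible and it is never rewired.

Call $w$ and its current descendants *blue*, and all other vertices *red*. Define the *height* $h(x)=\|x-w\|$. Every blue vertex satisfies

$$c(v)\ge c(w)+h(v).\tag{2}$$

On $G$ we have $0.63<h<0.67$. A blue vertex in $G$ thus costs more than $0.99+0.63>4c^*$. Since $c_n$ is nonincreasing, it suffices to show that, from some time on, every vertex with $h\le0.7$ is blue.

Define

$$D(y,x)=\|x-y\|+h(y)-h(x).$$

This is the extra cost of going from $w$ to $x$ by way of $y$. It obeys the triangle inequality, and

$$h(y)-h(x)\le D(y,x)\le2\|x-y\|.\tag{3}$$

**Windows.** Fix $M\ge1$ and positive numbers $\lambda_n$ with $\sum_n\lambda_nr_n^{d+1}<\infty$. For $j\ge4$, let $\epsilon_j=2^{-j}$. *Window $j$* is the finite, possibly empty, interval of iterations with

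$$\epsilon_j/2<\kappa r_n\le\epsilon_j.$$

Let $S_j$ be the sum of $\lambda_n$ over this window.

Choose $C\ge1$, depending only on $X$, the norm and $M$, with two properties for all $\epsilon\le1$. First, every subset of $X$ contains an $\epsilon$-net of itself, in $\|\cdot\|$, with at most $C\epsilon^{-d}$ points. Second, for every $y$,

$$Me^5\int e^{-\|z-y\|/\epsilon}\,d\mu(z)\le C\epsilon^d.\tag{4}$$

The first property follows from volume packing, and the second from a change of variables. Put

$$\Delta_j=\epsilon_j\big(6+\ln(C\epsilon_j^{-d-1})\big)+C\epsilon_j^{d+1}S_j,\qquad a_j=0.7+\sum_{i\ge j}\Delta_i.$$

Since $\epsilon_j<2\kappa r_n$ in window $j$, the $\Delta_j$ are summable. Thus $a_j$ decreases to $0.7$.

Call iteration $n$ in window $j$ *regular* if the following hold just before its sample is drawn.

**(R1)** Every $x\in X$ with $h(x)\le a_j$ has a vertex within distance $r_n$.

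**(R2)** Every vertex with $h(v)\le a_j$ satisfies $c(v)\le c(w)+\max\{h(v),0.6\}+\epsilon_j$.

**(R3)** $\psi_n\le M\lambda_n$ on $\{h>a_{j+1}\}$.

These conditions do not refer to colors.

**Lemma 1.** *Condition on the first $N$ iterations. Suppose all later iterations lie in windows $j\ge J\ge4$, and every vertex with $h\le a_J$ is currently blue. Then the probability that all later iterations are regular, and yet some vertex with $h\le0.7$ is later red, is at most $2^{1-J}$.*

*Proof.* Consider the part of window $j$ after time $N$, and write $\epsilon=\epsilon_j$. We maintain a set $A$ of *marks*. Initially, $A$ is an $\epsilon$-net of $X\cap\{h>a_j\}$ as above.

Call a point $z$ *exposed* if $D(y,z)\le5\epsilon$ for some $y\in A$. Each exposed sample is added to $A$. Stop this process just before an irregular iteration, or just after adding a mark of height less than $a_{j+1}+6\epsilon$. Until it stops, (3) shows that every exposed point satisfies

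$$h(z)\ge a_{j+1}+\epsilon.\tag{5}$$

*Step 1: the marks advance slowly.* We use an exponential potential, as is standard for branching processes (Kingman, 1975):

$$\Phi=\sum_{y\in A}e^{(a_j-h(y))/\epsilon}.$$

Initially $\Phi\le C\epsilon^{-d}$. If $D(y,z)\le5\epsilon$, then $h(y)-h(z)\le5\epsilon-\|z-y\|$. By (5), (R3) and (4), the conditional expected increase of $\Phi$ at iteration $n$ is at most

$$M\lambda_n\sum_{y\in A}e^{(a_j-h(y))/\epsilon}\int e^{5-\|z-y\|/\epsilon}\,d\mu(z)\le C\lambda_n\epsilon^d\Phi.$$

Hence the stopped process $\Phi\exp(-C\epsilon^d\sum\lambda_n)$ is a supermartingale, where the sum runs over the iterations so far in the window. By Ville's inequality, with probability at least $1-\epsilon$ we have throughout

$$\Phi<C\epsilon^{-d-1}\exp(C\epsilon^dS_j).$$

On this event, every mark satisfies $a_j-h(y)<\Delta_j-6\epsilon$, that is,

$$h(y)>a_{j+1}+6\epsilon.\tag{6}$$

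The process can then stop only because an iteration is irregular.

*Step 2: red vertices stay behind the marks.* Assume (6), and assume that all iterations are regular. Suppose every vertex with $h\le a_j$ is blue at the start. We show by induction that

$$\text{every red vertex $v$ has }D(y,v)\le3\epsilon\text{ for some }y\in A.\tag{7}$$

By (3), every point with $h>a_j$ has $D\le2\epsilon$ from an initial mark. Thus (7) holds at the start, and it always holds for vertices of such heights. Let $z$ be the next sample.

Suppose first that $z$ is not exposed. Then $h(z)\le a_j$. By (R1), its nearest vertex is a neighbor, so its parent is a neighbor. A red neighbor $u$ would give

$$D(y,z)\le D(y,u)+D(u,z)\le3\epsilon+2\epsilon$$

for some mark $y$, which is impossible. So all neighbors are blue. Then $z$ is blue, only blue vertices are rewired to it, and no color changes.

Suppose instead that $z$ is exposed. It becomes a mark, so it satisfies (7) itself. Let $v$ be a vertex with $h(v)\le a_j$ that turns from blue to red. Some vertex $u$ on its old tree path, possibly $v$, was rewired. The root and $w$ are never rewired, so $u$ was blue. Applying (2) and (R2) to the old costs gives

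$$h(u)+\|v-u\|\le c(v)-c(w)\le\max\{h(v),0.6\}+\epsilon.$$

By (5), $h(u)\ge h(z)-\epsilon\ge0.7>0.6+\epsilon$. The maximum must therefore equal $h(v)$, which gives $D(u,v)\le\epsilon$. Since $D(z,u)\le2\epsilon$, we obtain $D(z,v)\le3\epsilon$. This proves (7).

By (3), (6) and (7), every red vertex has height greater than $a_{j+1}$ throughout the window. This is the starting condition for window $j+1$. A union bound over $j\ge J$ gives total error probability $\sum_{j\ge J}\epsilon_j=2^{1-J}$. ∎

### B.4 Necessity for every norm: Theorem 1(b)

Take $X=\{x:\|x\|<2\}$, with the cost norm rescaled so that the diameter is at most $\eta$. Use the setup of Appendix B.3 with $M=1$ and any $w^*$ of norm one. Fix $n_0\ge3$ such that $\kappa r_n\le0.01$ for $n>n_0$. Let $J$ be large, with $a_J\le0.75$.

**The value rule.** Use constant values during the first $n_0$ iterations. If $\|w-w^*\|>0.01$, continue to do so forever. Otherwise, construct the following targets for each level $j\ge J$.

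Choose a Euclidean $\epsilon_j/(8\kappa)$-net of the sphere $\{h=a_j\}$, with $O(\epsilon_j^{-(d-1)})$ points. Subdivide the segment from $w$ to each net point into pieces of Euclidean length at most $\epsilon_j/(8\kappa)$. This gives $O(\epsilon_j^{-d})$ subdivision points, and every point of $\{h\le a_j\}$ is within $\epsilon_j/(4\kappa)$ of one of them.

Around each subdivision point other than $w$, take a small ball intersected with $\{h\le a_j\}$. These sets are the *targets* of level $j$. Make them small enough that any choice of one point from each target has three properties:

1. Consecutive points on a segment, starting from $w$, are within distance $\epsilon_j/(3\kappa)$.
2. Every point of $\{h\le a_j\}$ is within distance $\epsilon_j/(3\kappa)$ of $w$ or a chosen point.
3. The polygonal path from $w$ to a chosen point $y$, through the preceding points of its segment, costs at most $h(y)+\epsilon_j/3$.

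This is possible by continuity, because there are finitely many targets and the unperturbed paths are straight.

List the targets by increasing level, and outward along each segment. After time $n_0$, let $V_n$ be the indicator of the current target, using the partition into that target and its complement. Move to the next target when a sample hits the current one. Call such a sample an *anchor*.

**The anchors arrive in time.** Let $N_j+1$ be the first iteration after $n_0$ with $\kappa r_n\le\epsilon_j$. Since $nr_n^d\to\infty$, we have $N_j\epsilon_j^d\to\infty$. So for $J$ large, levels $J,\dots,j$ contain at most $N_j/4$ targets, for every $j\ge J$. Also $N:=N_J\ge2n_0$.

Condition on a history of length $N$ with the following properties:

- The first sample satisfies $\|w-w^*\|\le0.01$.
- Samples $2,\dots,n_0$ have cost norm below $0.01$.
- Samples $n_0+1,\dots,N$ all hit their targets.

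Such histories have positive total probability, because $\psi_n\ge\lambda_n/2$.

Each anchor in this history has its predecessor within the current radius, so its parent is a neighbor. All its neighbors have height at most $0.76$, whereas the root and samples $2,\dots,n_0$ have height at least $0.98$. Its neighbors are therefore $w$ or earlier anchors. By induction, all anchors are blue at time $N$. This is the starting condition of Lemma 1.

Each later iteration hits its target with conditional probability at least $1/2$. The number of hits by time $n\ge N$ thus stochastically dominates $N/2+\operatorname{Bin}(n-N,1/2)$. Except with probability $\sum_{n\ge N}e^{-n/8}$, it is at least $n/4$ for every $n\ge N$. On this event, level $j$ is complete before window $j$ begins, for every $j\ge J$.

**Regularity.** Work on this event, and consider an iteration in window $j$. The current target has level at least $j+1$, so it lies in $\{h\le a_{j+1}\}$. Proposition 1 gives (R3).

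Every radius used since time $n_0$ exceeds $\epsilon_j/(2\kappa)$. Property 2 therefore gives (R1). Properties 1 and 3, with (F1) and (F3), show that each level-$j$ anchor $y$ has satisfied

$$c(y)\le c(w)+h(y)+\epsilon_j/3$$

since it was added. The same bound holds for $y=w$.

For a vertex $v$ with $h(v)\le a_j$, take the point $y$ given by property 2. Then $\|v-y\|\le\epsilon_j/3$. Applying (F3) when the later of $v,y$ was added, and then (F1), gives

$$c(v)\le c(w)+h(y)+2\epsilon_j/3\le c(w)+h(v)+\epsilon_j.$$

This is (R2).

By Lemma 1, all vertices with $h\le0.7$ are blue from time $N$ onwards, with conditional probability at least $1-2^{1-J}-\sum_{n\ge N}e^{-n/8}$. This exceeds $1/2$ for large $J$. ∎

### B.5 Necessity without a learner: Theorem 2

**Coordinates.** Choose $w^*$ in the relative interior of a facet. Take a basis whose first vector is $w^*$ and whose other vectors are parallel to the facet. Make the latter short enough that the facet contains $\{1\}\times[-8,8]^{d-1}$. Write $x=(x_1,x_\perp)$ in these coordinates.

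The hyperplanes $x_1=\pm1$ support the unit ball. By symmetry and convexity, the ball contains $[-1,1]\times[-8,8]^{d-1}$. Hence

$$|x_1|\le\|x\|\le\max\{|x_1|,\ |x_\perp|_\infty/8\}.\tag{8}$$

Let $X=(-1,1)^d$ and $Y=[0.2,1]\times[-1,1]^{d-1}$ in these coordinates. Cubes below are axis-parallel in these coordinates. Put

$$\rho_k=4(4Mk2^{-k})^{1/d}.$$

Multiplying the cost norm by a large constant shrinks the basis, and hence $X$. By the lower bound on $r_n$, we can arrange that $X$ has diameter at most $\eta$ and that, for all large $k$,

$$|x-y|_\infty\le2\rho_k\quad\Longrightarrow\quad|x-y|\le r_{2^{k+1}}.\tag{9}$$

Any further shrinking preserves these properties. Use the setup of Appendix B.3 with $\lambda_n=1$, so that (R3) always holds.

**The initial history.** Let $N=2^K$ with $K$ large. Let $m$ be the largest multiple of $10$ with $(2m+1)^d\le N/2$, and let $s=1/m$. Then $s=O(N^{-1/d})=o(\rho_K)$. Consider the grid points $s(i,\ell)$ with integer coordinates

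$$m/5\le i\le m,\qquad \ell\in\{-m,\dots,m\}^{d-1}.$$

Give each index other than $(m,0)$ a *predecessor*. To obtain it, replace $i$ by $\min\{i+1,m\}$, and move each coordinate of $\ell$ two units towards zero, stopping at zero.

Condition on a history of length $N$ with one sample within sup-distance $s/20$ of each grid point, in the following order. The sample $w$ for $(m,0)$ comes first. The other grid samples come last, each after its predecessor. All samples in between have cost norm below $0.01$. Such histories have positive total probability, because $\psi_n\ge1/M$.

By (9), each grid sample other than $w$ has its predecessor as a neighbor. These samples arrive after time $N/2$, when $\kappa r_n\le0.01$, so all their neighbors are grid samples. By induction, all grid samples are blue at time $N$. The other vertices have height at least $0.98$.

Let $J$ be the window of iteration $N+1$. For large $K$ we have $a_J\le0.75$, so the starting condition of Lemma 1 holds.

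Write $g(v)=c(v)-c(w)$. If $i\le m/2$, then every step of the predecessor chain from $(i,\ell)$ to $(m,0)$ increases $i$. The corresponding edge changes the first coordinate by at least $0.9s$, and the others by at most $2.1s$. By (8), its cost equals its change in the first coordinate. Hence $g(v)\le w_1-v_1$.

If $i>m/2$, the chain has at most $m/2$ edges, each of cost at most $1.1s$. Hence $g(v)\le0.55$. In both cases,

$$g(v)\le\max\{w_1-v_1,\ 0.55\}.\tag{10}$$

**Coverage.** Let $E$ be the event that, for every $k\ge K$, every cube of side $\rho_k$ in $Y$ contains a vertex added by time $2^k$. The grid ensures this for $k=K$.

For $k>K$, each such cube contains a cell of the lattice of side $\rho_k/2$. At most $(4/\rho_k)^d\le2^k$ of these cells lie in $Y$. Each sample hits a given one with conditional probability at least $(\rho_k/4)^d/M=4k2^{-k}$. The samples in $(2^{k-1},2^k]$ therefore all miss it with probability at most $e^{-2k}$. Thus

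$$\Pr(E^c)\le\sum_{k>K}2^ke^{-2k}\le2^{-K}.$$

Since $w_1\ge0.99$, (8) gives $X\cap\{h\le0.75\}\subset Y$. On $E$, condition (R1) follows from (9).

**Costs.** Let $b_K=0.55$ and $b_{k+1}=b_k+2\rho_k$. For large $K$, every $b_k$ is at most $0.6$. We claim that, on $E$, every vertex $v\in Y$ added by time $2^k$ satisfies

$$g(v)\le\max\{w_1-v_1,\ b_k\}\tag{11}$$

from the moment it is added. For $k=K$, this is (10). Suppose it holds for $k$, and let $z\in Y$ be sampled during $(2^k,2^{k+1}]$.

If $z_1\le1-2\rho_k$, coverage supplies a vertex $y\in Y$, added by time $2^k$, with

$$\rho_k\le y_1-z_1\le2\rho_k,\qquad|y_\perp-z_\perp|_\infty\le\rho_k.$$

It is a neighbor by (9), and $\|y-z\|=y_1-z_1$ by (8). Therefore

$$g(z)\le\max\{w_1-y_1,b_k\}+y_1-z_1\le\max\{w_1-z_1,b_{k+1}\}.$$

If $z_1>1-2\rho_k$, coverage supplies a vertex $y\in Y$, added by time $2^k$, with $|y-z|_\infty\le\rho_k$. Then $w_1-y_1\le3\rho_k\le b_k$, so $g(z)\le b_k+\rho_k\le b_{k+1}$. This proves (11).

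Since $w_1-v_1\le h(v)$, (11) implies (R2). All iterations after $N$ are thus regular on $E$. By Lemma 1, every vertex with $h\le0.7$ is blue from time $N$ onwards, with conditional probability at least $1-2^{-K}-2^{1-J}$. This exceeds $1/2$ for large $K$. ∎

### B.6 Convergence of the sweep rule: Theorem 3

While a cell is pending, each iteration finishes one with conditional probability at least $1/2$, by Proposition 1. For large $k$, epoch $k$ has $2^k$ iterations and at most $2^{k-2}$ cells. It therefore finishes all its cells except with probability $e^{-2^k/8}$. By the Borel–Cantelli lemma, this almost surely happens in all sufficiently late epochs.

Fix a polygonal path $\sigma$ in $X$ from $x_0$ to $G$, parametrized as in Appendix B.2. In epoch $k$, let $\xi$ be the diameter of a cube, and recall that $\rho=r_{2^{k+1}}/4$. The assumptions on the radii give $\rho\to0$ and $\xi/\rho\to0$. Take $k$ large enough that $2\xi\le\rho$, that $4\rho\le\eta$, and that the closed $5\rho$-neighborhood of $\sigma$ lies in $X$.

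For $0\le i\le I=\lceil L/\rho\rceil$, let $Q_i$ be the cell containing $\sigma(i\rho)$, and let $L_i$ be the cost of $\sigma$ up to that point. We claim that the sample that finishes $Q_i$ is added to the tree with cost at most

$$L_i+3\kappa\xi(i+1).\tag{12}$$

We use induction on finishing times. Just before $Q_i$ is finished, let $l\le i$ be the least index for which $Q_l$ is pending. If $l=0$, the root gives $\operatorname{key}(Q_l)\le\kappa\xi$. Otherwise, the vertex that finished $Q_{l-1}$ is within $\rho+2\xi\le2\rho$ of $x_{Q_l}$. The induction hypothesis then gives

$$\operatorname{key}(Q_l)\le L_l+3\kappa\xi l+2\kappa\xi.$$

The cell $Q_i$ has least key among pending cells. So in both cases

$$\operatorname{key}(Q_i)\le L_i+3\kappa\xi i+2\kappa\xi.$$

The vertex attaining this key is within $2\rho+\xi\le4\rho$ of the sample. By (F2), the sample is added with cost at most $\operatorname{key}(Q_i)+\kappa\xi$. This proves (12).

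For large $k$, the cell $Q_I$ lies in $G$. Hence, almost surely,

$$c_{2^{k+1}}\le\operatorname{cost}(\sigma)+3\kappa\xi(L/\rho+2)$$

for all large $k$. The last term tends to zero. Taking a sequence of paths whose costs tend to $c^*$ completes the proof. ∎
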